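# Optimal Query Complexity for Learning Finite Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of a deterministic finite automaton (DFA) with $n$ states and $k$ letters from membership and equivalence queries. Since the 1990s, the total number of queries needed by an efficient learner has been known only to lie between order $kn\log n$ and order $kn^2$. We view the $kn$ transitions as agents in $n$ unknown clusters, and ask whether the guess-and-verify method of clustered bandits removes the factor $n$ paid per agent. The answer depends on the verifier. If the teacher returns the least counterexample in length-lexicographic order, our algorithm `Vote-Cl++` runs in polynomial time and asks at most $kn\log_2(8n)$ queries. This closes a gap left by Birkendorf, Böker and Simon. If counterexamples are arbitrary, we prove that every learner whose hypotheses are polynomial-size automata needs $\Omega(kn^2)$ queries. The algorithm of Rivest and Schapire is therefore optimal up to a constant factor.

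## 1 Introduction

Active automata learning [2] is a basic model of learning by experiment, and a standard tool for extracting models from black-box software. A learner may ask for the label of a word. It may also propose an automaton and receive a counterexample. Rivest and Schapire [19] showed that $n$ equivalence queries and $O(kn^2+n\log m)$ membership queries suffice, where $m$ is the length of the longest counterexample. Later algorithms have the same leading term [12, 20]. The best lower bound on the total that we know of is $\Omega(kn\log n)$ [5, 14].

The term $kn^2$ is the cost of a clustering step. Each of $kn$ transitions leads to one of $n$ states, and finding out which one can take $n$ experiments.

The same product arises in the clustered bandits of Yash, Karamchandani and Ghosh [21], where $N$ agents belong to $M$ hidden clusters. Their algorithm `BAI-Cl` keeps a list of the answers found so far and extends it only when an agent matches no entry. The remaining agents search this list, at a cost proportional to $NM$. Their refinement `BAI-Cl++` guesses an entry, verifies it, and retries on failure. This removes the factor $M$ from the cost of high confidence.

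In automata learning a verifier is already available, namely the equivalence query. In this paper we determine when guessing and verifying beats the $NM$ cost of clustering.

The closest earlier work is by Birkendorf, Böker and Simon [6], who study teachers that return the least counterexample. They give a polynomial-time learner that uses fewer than $kn^2$ counterexamples, and an inefficient one that uses $(1+o(1))kn\log n$. They attain the smaller bound efficiently only for leveled automata, whose inputs have one fixed length.

### 1.1 Our Contributions

*Algorithm Design:* We propose `Vote-Cl`, in which each transition follows the majority of the earlier transitions that still agree with it. A new state is created only when all of them are refuted. A second algorithm, `Vote-Cl++`, compiles all future votes into one small DFA and submits it for verification.

*Theoretical Guarantees:* With least counterexamples, `Vote-Cl++` learns every DFA in polynomial time from at most $kn\log_2(8n)$ equivalence queries. It uses no membership queries and does not need to know $n$.

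*Lower Bound and Optimality:* For general teachers, we construct automata on which verifying a guess is no more useful than testing one word. The resulting bounds for efficient learners are as follows.

| Counterexamples | Previously | This paper |
|---|---|---|
| Arbitrary, of polynomial length | $\Omega(kn\log n)$, $O(kn^2)$ | $\Theta(kn^2)$ |
| Shortest | $\Omega(kn\log n)$, $O(kn^2)$ | $\Omega(kn^2/\log^2 n)$ |
| Least | $\Omega(kn\log n)$, $O(kn^2)$ | $\Theta(kn\log n)$ |

## 2 Problem Setup

Let $\Sigma$ be an ordered alphabet with $k\ge2$ letters, and let $\varepsilon$ be the empty word. Words are ordered by length and then lexicographically. Thus $x<y$ implies $xv<yv$ and $vx<vy$. We write $w^+$ for the successor of $w$. Logarithms are to base 2.

We identify an automaton with the function $\Sigma^*\to\{0,1\}$ that it computes. The target $f$ is computed by a DFA with at most $n$ states. Two words $x,y$ are in the same *cluster* (Myhill–Nerode class) if $f(xv)=f(yv)$ for all $v$. There are at most $n$ clusters.

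A *membership query* on $w$ returns $f(w)$. An *equivalence query* on a hypothesis $H$ returns "yes" if $H=f$, and otherwise a word $w$ with $H(w)\ne f(w)$. The teacher's choice of $w$ may depend on the history. The learner *succeeds* when it receives "yes", and its cost is the total number of queries of both kinds.

A learner is *$h$-bounded* if each hypothesis is a deterministic or nondeterministic automaton with at most $h$ states. Section 5 and Theorem 6.2 use the following assumption.

**Assumption 2.1.** The teacher always returns the least counterexample.

## 3 Related Work

*Lower bounds:* DFAs have VC dimension $(k-1+o(1))n\log n$ [13]. Balcázar, Díaz, Gavaldà and Watanabe [5] and Kruger, Garhewal and Vaandrager [14] prove lower bounds involving both kinds of queries. No bound on the total can exceed $O(kn\log n)$ unless it uses the size of the hypotheses, because the halving algorithm [16] achieves that cost with very large DFAs. Angluin's approximate fingerprints [3] do use size, but they apply to learners without membership queries. Our construction follows her plan of making the majority language hard to represent. We combine it with polynomial fingerprinting in the style of Freivalds [8].

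*Helpful counterexamples:* Porat and Feldman [18] study learning from ordered examples. Ibarra and Jiang [11] learn DFAs from $O(kn^3)$ least counterexamples, which [6] improves. Random counterexamples allow $O(kn\log n)$ expected queries if running time is ignored [4].

*Shared lists:* Besides [21], lists of representatives appear in lumpable bandits [15, 17] and support testing [1]. In automata learning they go back to Gold [9]. We take from [21] the agent-and-cluster viewpoint and the guess-and-verify loop, but use none of its theorems. Majority voting is classical [7, 16], and our accounting resembles Hopcroft's smaller-half argument [10].

## 4 Algorithm I: `Vote-Cl`

Our first algorithm predicts the labels of all words in increasing order. At *time* $w$ it knows the labels of the words below $w$. Write

$$y\prec_w x \quad\text{if}\quad y<x \ \text{ and }\ f(yv)=f(xv)\ \text{ for every } v \text{ with } xv<w .$$

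This relation depends only on known labels.

The algorithm keeps a prefix-closed set $S$ of *representatives*. The *agents* are the words in $A=\{\varepsilon\}\cup S\Sigma$, and the agents outside $S$ are *followers*. Every word outside $S$ factors uniquely as $ev$ with $e$ a follower. The *list* of an agent $x$ is

$$C_w(x)=\{y\in A: y\prec_w x\}.$$

**Algorithm 1: `Vote-Cl`**

1. Read $f(\varepsilon)$ and set $S=\{\varepsilon\}$.
2. For each nonempty word $w$, in increasing order:
   - **Vote.** Write $w=ev$ with $e$ a follower. Predict the majority of the values $f(yv)$ over $y\in C_w(e)$, with ties going to 0.
   - Read $f(w)$.
   - **Promote.** While some follower $x$ has $C_{w^+}(x)=\emptyset$, add the least such $x$ to $S$ and update $A$.

The next two results give correctness and the mistake bound. All proofs are in the Appendix.

**Theorem 4.1.** *At every time $w$, each follower has a nonempty list whose least element lies in $S$. Each word of $S$ is below $w$ and is the least word of its cluster. In particular, $|S|\le n$.*

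**Theorem 4.2.** *`Vote-Cl` makes at most $kn\log(4n)+n-1$ mistakes.*

**Remark 4.3 (Comparison with a naive vote).** Suppose that only representatives voted. One promotion could then double the lists of $\Theta(kn)$ followers, and the halving argument would give only $O(kn^2)$. When followers also vote, the agents that gain a new voter already vote for one another. The $i$-th of them sees its list grow by a factor of about $1+1/i$ at most, so the total cost is logarithmic.

## 5 Improved `Vote-Cl`: `Vote-Cl++`

`Vote-Cl` may process exponentially many words between mistakes, and it produces no automaton. The following guessing step solves both problems.

Suppose each follower $e$ has a list $C(e)$ whose least element is in $S$. Let $D[S,C]$ be the DFA with state set $S$ and initial state $\varepsilon$, in which $u$ is accepting if $f(u)=1$. On letter $a$, state $u$ moves to $ua$ if $ua\in S$, and to $\min C(ua)$ otherwise.

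**Algorithm 2: Guess$(S,C)$**, run on a copy of the lists

1. Set $D=D[S,C]$.
2. Find the least word $ev$, with $e$ a follower, such that $D(yv)\ne D(ev)$ for some $y\in C(e)$. If there is none, return $D$.
3. Keep in $C(e)$ only those $y$ for which $D(yv)$ is the majority value, with ties going to 0. Go to line 1.

**Algorithm 3: `Vote-Cl++`**

1. Query the empty language and stop on "yes". Otherwise, $f(\varepsilon)=1$ exactly when the counterexample is $\varepsilon$. Set $S=\{\varepsilon\}$ and $w=\varepsilon^+$.
2. **Guess.** Compute $D=\text{Guess}(S,C_w)$.
3. **Verify.** Query $D$ and stop on "yes".
4. Given the counterexample $z$, record that $f=D$ below $z$ and that $f(z)=1-D(z)$. Set $w=z^+$.
5. While some follower $x$ has $C_w(x)=\emptyset$, promote the least such $x$. Go to line 2.

**Theorem 5.1.** *Under Assumption 2.1, `Vote-Cl++` succeeds in time polynomial in $k$ and $n$. Each hypothesis is a DFA with at most $n$ states.*

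**Theorem 5.2.** *Under Assumption 2.1, `Vote-Cl++` asks at most $kn\log(8n)$ queries.*

## 6 Lower Bound

We now drop Assumption 2.1. The learner may be randomized, may know $n$, and may use unlimited time and arbitrarily long membership queries.

**Theorem 6.1.** *For every integer $b\ge1$ there are $\kappa>0$ and $n_0$ such that the following hold for all $n\ge n_0$, all $k\ge2$, and every $n^b$-bounded learner.*

*(i) For some target with at most $n$ states and some teacher, the probability of success within $\kappa kn^2$ queries is at most $1/3$.*

*(ii) The same holds with $\kappa kn^2/\log^2 n$ queries for a teacher that always returns a shortest counterexample.*

*Moreover, for $h$-bounded learners with $\log h=n^{o(1)}$, statement (ii) holds with $kn^{2-o(1)}$ queries.*

*Proof Sketch:* Each unknown transition serves as the secret seed of an equality test on two parts $x,y$ of the input. Equal parts are always accepted, and unequal parts are accepted for only a few seeds. A small hypothesis cannot compute equality exactly. It therefore rejects an equal pair or accepts an unequal one, and the teacher can almost always return such a pair. Each query then has probability $O(1/n)$ of exposing a seed, and there are $\Omega(kn)$ seeds. The full proof is in Appendix 7.4.

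**Theorem 6.2.** *Under Assumption 2.1, every deterministic learner needs $(1-o(1))(k-1)n\log n$ queries in the worst case, whatever its hypotheses.*

**Remark 6.3 (Orderwise optimality).** Until its final phase, the teacher in Theorem 6.1(i) returns words of length at most $n$. After that it returns shortest counterexamples. The term $n\log m$ is thus negligible, and the bound of [19] is tight. For $k\le\mathrm{poly}(n)$, the theorem covers every polynomial-time learner whose hypotheses are automata. Theorem 6.2 shows that `Vote-Cl++` is optimal within a factor $(1+o(1))k/(k-1)$.

**Remark 6.4 (Scope).** A factor $\log^2 n$ remains open for shortest counterexamples. Theorem 6.1 does not cover hypotheses, such as circuits, that express equality succinctly.

## 7 Appendix

### 7.1 Proof of Theorem 4.1

The two claims below hold for any labeling of $\Sigma^*$. Fix a time $w$ and write $\prec$ for $\prec_w$.

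**Claim 1.** *(a) If $x\prec y\prec z$, then $x\prec z$. (b) If $x\prec y$, then $xu\prec yu$ for every word $u$. (c) If $x\prec y$, $x\prec z$ and $y<z$, then $y\prec z$.*

*Proof.* In (a) and (c), $zv<w$ implies $yv<w$. Both hypotheses then apply to $v$, giving $f(xv)=f(yv)=f(zv)$. For (b), apply the definition to suffixes of the form $uv$. ∎

**Claim 2.** *Let $e$ be a follower, and suppose all smaller followers have nonempty lists. If some word $x$ satisfies $x\prec e$, then the least such word lies in $S$.*

*Proof.* Otherwise the least such word is $x=e'u$ for a follower $e'\le x<e$. Take $y\in C_w(e')$. Claim 1(b) gives $yu\prec x$, and Claim 1(a) gives $yu\prec e$. This contradicts the minimality of $x$. ∎

Consider a follower $e$ when it is promoted, and let $w$ be the first word whose label is then unknown. The list of $e$ is empty, and those of all smaller followers are nonempty. By Claim 2, no word satisfies $x\prec e$. Hence $e$ is the least word of its cluster. Also $e<w$, since otherwise $\varepsilon\prec e$ would hold vacuously.

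There are therefore at most $n-1$ promotions, and every promotion loop ends. When it ends, all followers have nonempty lists. This also holds initially, when every follower's list contains $\varepsilon$. Claim 2 then places the least element of each such list in $S$. ∎

### 7.2 Proof of Theorem 4.2

Put $\psi(t)=\log\max\{1,t\}$ and define

$$\Phi=\sum_{x\in A}\psi(|C_w(x)|).$$

We build $A$ from $\{\varepsilon\}$, where $\Phi=0$, by inserting one word at a time.

**Proposition 7.1.** *Inserting a word into a set $A$ of size $t$ increases $\Phi$ by at most $1+\log t$.*

*Proof.* Let $x$ be the new word and let $r=|C_w(x)|$. Let $e_1<\dots<e_j$ be the agents whose lists gain $x$. Then $r+j\le t$.

By Claim 1(a) and (c), the old list of $e_i$ contains $C_w(x)\cup\{e_1,\dots,e_{i-1}\}$. Its term in $\Phi$ therefore grows by at most $\log\bigl(1+1/\max\{1,r+i-1\}\bigr)$. If $r\ge1$, the total increase is at most

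$$\log r+\sum_{i=1}^j\log\frac{r+i}{r+i-1}=\log(r+j)\le\log t .$$

If $r=0$, the increase is zero when $j=0$ and at most $1+\log j$ otherwise. ∎

Reading a label can only shrink lists. At a mistake on $w=ev$, at most half of the list of $e$ survives. If some of it survives, $\Phi$ falls by at least 1. Otherwise there is a promotion, which happens at most $n-1$ times.

Stop at any time, and let $N=|A|\le kn+1$. Suppose the clusters divide $A$ into nonempty parts of sizes $N_1,\dots,N_s$, where $s\le n$. The list of an agent contains all smaller agents of its cluster, so $\Phi\ge\sum_i\log (N_i-1)!$. By Proposition 7.1, the number of mistakes without a promotion is at most

$$N-1+\log\frac{(N-1)!}{\prod_i(N_i-1)!}.$$

The multinomial theorem and the inequality $N_i\le2^{N_i}$ give

$$\frac{(N-1)!}{\prod_i(N_i-1)!}=\binom{N-1}{N_1-1,N_2,\dots,N_s}N_2\cdots N_s\le(2n)^{N-1}.$$

These mistakes thus number at most $(N-1)\log(4n)\le kn\log(4n)$. Adding $n-1$ proves the theorem. ∎

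### 7.3 Proof of Theorems 5.1 and 5.2

Fix the state of `Vote-Cl` at time $w$. Its *continuation* $\hat f$ is the labeling that equals $f$ below $w$ and is extended by feeding the algorithm its own predictions. A majority is never empty, so the continuation makes no promotions. Let $\hat C_\tau$ denote its lists at time $\tau\ge w$. By Claim 2, $\min\hat C_\tau(e)\in S$ for every follower $e$.

**Proposition 7.2.** *Guess$(S,C_w)$ returns a DFA for $\hat f$ after at most $|A|^2$ executions of line 3.*

*Proof.* We show that whenever line 1 is reached, the lists equal $\hat C_\tau$ for some $\tau\ge w$. This holds initially with $\tau=w$. Assume it holds now, and let $D=D[S,\hat C_\tau]$.

First, $D=\hat f$ below $\tau$, by induction on words. This is clear on $S$. For a word $ev<\tau$ with $e$ a follower, put $u=\min\hat C_\tau(e)$. Then

$$D(ev)=D(uv)=\hat f(uv)=\hat f(ev).$$

Let $w'$ be the word found in line 2, or $\infty$ if there is none. If $ev<\tau$ and $y\in\hat C_\tau(e)$, then $D(yv)=\hat f(yv)=\hat f(ev)=D(ev)$. Hence $w'\ge\tau$.

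Next consider the words $ev$ with $\tau\le ev<w'$, in increasing order. By induction, every voter $y$ reports $\hat f(yv)=D(yv)=D(ev)$. So $\hat f(ev)=D(ev)$, and no follower's list changes. If $w'=\infty$, this proves $D=\hat f$.

Otherwise, the votes at $w'=ev$ are the values $D(yv)$. Line 3 therefore produces $\hat C_{(w')^+}$, which maintains the invariant. These votes are not unanimous, because $\min C(e)$ votes $D(ev)$ and some $y$ does not. Each execution of line 3 thus strictly shrinks a list. ∎

By Proposition 7.2 and Assumption 2.1, the counterexample $z$ is exactly the next mistake of `Vote-Cl` on $f$. No promotion occurs before that mistake. Lines 4 and 5 of Algorithm 3 therefore recover the state of `Vote-Cl` at time $z^+$. Counting the first and last queries, Theorem 4.2 bounds the total by

$$kn\log(4n)+n+1\le kn\log(8n).$$

Each hypothesis has $|S|\le n$ states.

It remains to bound the time. Agents have length at most $n$, since $S$ is prefix-closed. The least word that distinguishes two states of a DFA can be found by breadth-first search on pairs of states. Doing this for every pair $(e,y)$ implements line 2 of Guess in polynomial time.

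A shortest word that distinguishes two DFAs with at most $n$ states has length at most $2n$, so $|z|\le2n$. Let $G$ be $D$ with the label of $z$ flipped. It has a DFA of size $O(n^2)$ and equals $f$ below $z^+$. For $y<e$, we have $y\prec_{z^+}e$ exactly when the least $v$ with $G(yv)\ne G(ev)$ either does not exist or satisfies $ev>z$. All lists can therefore be recomputed in polynomial time. ∎

### 7.4 Proof of Theorem 6.1

Consider an $h$-bounded learner. We use a prime $q$ and positive integers $c,d$, chosen at the end, that satisfy

$$q^c>h,\qquad q\ge66d. \tag{1}$$

**Fingerprints.** Let $\sigma_1,\dots,\sigma_{c-1}$ be permutations of $\mathbb F_q$, and let $T_t(z)=z+t$. For $x\in\mathbb F_q^c$, define the permutation

$$F_x=T_{x_c}\circ\sigma_{c-1}\circ T_{x_{c-1}}\circ\cdots\circ\sigma_1\circ T_{x_1}.$$

**Proposition 7.3.** *The $\sigma_i$ can be chosen so that $F_x$ and $F_y$ agree on at most $d$ points whenever $x\ne y$, in each of these cases:*

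*(a) $q\equiv2\pmod 3$ and $d=3^{c-1}$;*

*(b) $d=\lceil2c\log q\rceil$ and $q\ge66d$.*

*Proof.* (a) Take $\sigma_i(z)=z^3$, which is a permutation because $3\nmid q-1$. Then $F_x$ is a monic polynomial of degree $3^{c-1}$. It suffices to show that $F_x\ne F_y$ as polynomials, which we do by induction on $c$.

The case $c=1$ is clear. For $c\ge2$, write $F_x=U^3+x_c$ and $F_y=V^3+y_c$, where $U,V$ correspond to the first $c-1$ coordinates. If those coordinates agree, then $F_x-F_y=x_c-y_c\ne0$. Otherwise $U\ne V$ by induction. Then $U^3-V^3=(U-V)(U^2+UV+V^2)$ is nonconstant, since the second factor has positive degree and leading coefficient $3\neq0$.

(b) Choose the $\sigma_i$ independently and uniformly. Put $t=d+1$, so that $11\le t\le q/4$. Fix $x\ne y$, let $i$ be the last coordinate where they differ, and put $\delta=x_i-y_i$. If $i=1$, then $F_x$ and $F_y$ agree nowhere.

If $i>1$, condition on $\sigma_1,\dots,\sigma_{i-2}$. Agreement at $z$ means

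$$\sigma_{i-1}(V(z))=\sigma_{i-1}(U(z))+\delta$$

for two fixed permutations $U,V$. For $t$ given points $z$, the arcs $U(z)\to V(z)$ form disjoint paths and cycles. The equations along a cycle cannot all hold, because its length is below $q$ and $\delta\ne0$. If there are only paths, expose $\sigma_{i-1}$ along them. Each equation holds with conditional probability at most $1/(q-2t)\le2/q$.

The probability of at least $t$ agreements is thus at most $\binom qt(2/q)^t\le(2\mathrm e/t)^t\le2^{-t}<q^{-2c}$. A union bound over $x,y$ finishes the proof. ∎

**The target.** Fix such $\sigma_i$. Write $\Sigma=\{a\}\cup\Gamma$ with $|\Gamma|=k-1$. A *block* encodes an element of $\mathbb F_q$ and ends with a *terminator* from $\Gamma$. We use one of two encodings.

- A *unary* block is $a^t\gamma$, and it encodes $t\bmod q$.
- A *binary* block has $\lambda=\lceil\log q\rceil$ letters before its terminator. The $j$-th letter contributes $2^{j-1}$ if it is $a$ and 0 otherwise, modulo $q$.

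For each $\gamma\in\Gamma$, draw an independent uniform permutation $\pi_\gamma$ of $\mathbb F_q$. An *entry* is a pair $\alpha=(\gamma,s)\in\Gamma\times\mathbb F_q$, and its value is $\pi(\alpha)=\pi_\gamma(s)$.

The target keeps a register in $\mathbb F_q$, initially 0. It reads $2c+2$ blocks, which encode $s,x_1,\dots,x_c,y_c,\dots,y_1,s'$ in this order.

| Block | While reading it | At its terminator |
|---|---|---|
| $s$, with terminator $\gamma$ | add $s$ | apply $\pi_\gamma$ |
| $x_i$ | add $x_i$ | apply $\sigma_i$ if $i<c$ |
| $y_i$, $i\ge2$ | subtract $y_i$ | apply $\sigma_{i-1}^{-1}$ |
| $y_1$, with terminator $\gamma'$ | subtract $y_1$ | apply $\pi_{\gamma'}^{-1}$ |
| $s'$ | subtract $s'$ | accept if the register is 0 |

Words not of this form are *malformed* and are rejected. With $\alpha=(\gamma,s)$ and $\beta=(\gamma',s')$, a well-formed word is accepted exactly when

$$F_x(\pi(\alpha))=F_y(\pi(\beta)). \tag{2}$$

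Including an accepting state and a sink, the DFA has at most $(2c+2)q+2$ states with unary blocks. With binary blocks it has at most $(2c+2)(\lambda+1)q+2$ states.

**The teacher.** The teacher keeps a set of *revealed* entries, initially empty. Call a word *safe* if it is malformed, if $\alpha=\beta$ and $x=y$, or if both its entries are revealed. The label of a safe word is determined by the revealed values. All other words are *risky*.

To *test* a word, the teacher evaluates its label. A test in which a risky word is accepted is a *hit*. After a hit, the teacher reveals $\alpha$ and $\beta$. It then reveals in full every $\pi_\gamma$ that has at least $q/2$ revealed entries.

Completing permutations at most doubles the number of revealed entries, so $j$ hits reveal at most $4j$ of them. Put $J=\lceil(k-1)q/4\rceil$. Before the $J$-th hit, some entry is still unrevealed.

A membership query is answered by one test. An equivalence query $H$ is answered as follows, taking the least option whenever there is a choice.

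1. With binary blocks, all well-formed words have one length $\ell$. If $H$ accepts a word shorter than $\ell$, return the least such word. With unary blocks, skip this step.
2. Pick an unrevealed entry $(\gamma,s)$. Let $P_x$ encode $s,x_1,\dots,x_c$, and let $R_y$ encode $y_c,\dots,y_1,s$. Use the terminator $\gamma$ throughout.
3. If $H$ rejects some $P_xR_x$, return that word. The target accepts it by (2).
4. Otherwise fix an accepting run of $H$ on each $P_xR_x$. Since $q^c>h$, two of these runs, for some $x\ne y$, are in the same state after $P_x$ and $P_y$. Hence $H$ accepts the risky word $P_xR_y$. Test it, and return it if the target rejects it. If it is a hit, go back to step 2.

From the $J$-th hit on, the teacher is in its *final phase*. It then answers "yes" or returns a shortest counterexample, as appropriate.

All answers are valid, and the learner cannot succeed before the $J$-th hit. With binary blocks, step 1 ensures that every counterexample is a shortest one. Before the final phase, each query contains at most one risky test that is not a hit.

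**Claim 3.** *Fix a set of revealed entries such that each $\pi_\gamma$ is either fully revealed or has fewer than $q/2$ revealed entries. Conditioned only on the revealed values, any fixed risky word is accepted with probability at most $p=4d/q$.*

*Proof.* Suppose $\alpha=\beta$. Then this entry is unrevealed and $x\ne y$. Its value is uniform over more than $q/2$ elements, and at most $d$ of them satisfy (2).

Suppose $\alpha\ne\beta$. One of the two is unrevealed, and we condition also on the value of the other. The unrevealed value is still uniform over at least $q/2-1\ge q/4$ elements. Since $F_x$ and $F_y$ are bijections, at most one of them satisfies (2). ∎

Rejected tests also carry information, so Claim 3 does not apply directly to the real interaction. The next claim avoids conditioning on them.

**Claim 4.** *The probability of $J$ hits within $Q$ queries is at most $\binom{Q+J}{J}p^J$.*

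*Proof.* Fix the learner's random bits, and number the risky tests in order. If $J$ hits occur within $Q$ queries, their positions form a set $I\subseteq\{1,\dots,Q+J\}$ of size $J$.

For each such $I$, define a scripted interaction. Its $i$-th risky test is declared rejected if $i\notin I$, without looking at $\pi$. If $i\in I$, the test is declared a hit and entries are revealed as usual. The script aborts if the revealed values violate (2), or if the learner fails to continue.

The script reads $\pi$ only at revealed entries. Given its history, $\pi$ is therefore uniform among the completions of the revealed values. By Claim 3, the script survives all $J$ declared hits with probability at most $p^J$.

If the real hits occur at the positions $I$, the real and scripted interactions coincide through the $J$-th hit, so the script survives. Summing over $I$ proves the claim. ∎

Now let

$$Q\le\frac{(k-1)q^2}{264\,d}. \tag{3}$$

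Then $Q\le Jq/(66d)$, and (1) gives $Q+J\le Jq/(33d)$. The probability of success within $Q$ queries is at most

$$\left(\frac{\mathrm e\,(Q+J)\,p}{J}\right)^J\le\left(\frac{4\mathrm e}{33}\right)^J\le3^{-J}.$$

This is an average over $\pi$, so the same bound holds for some fixed target.

**Choice of parameters.** By the prime number theorem for arithmetic progressions, $[X/2,X]$ contains a prime $q\equiv2\pmod3$ for all large $X$. Take such a prime with

$$X=\frac{n-2}{2c+2}\ \ \text{(unary blocks)},\qquad X=\frac{n-2}{(2c+2)(\log n+2)}\ \ \text{(binary blocks)}.$$

In both cases the target has at most $n$ states.

For $h=n^b$, take $c=b+1$ and $d=3^b$, using Proposition 7.3(a). Condition (1) holds for large $n$. Since $k-1\ge k/2$, the bound (3) gives (i) with unary blocks and (ii) with binary blocks.

For $\log h=n^{o(1)}$, take binary blocks, $c=\lceil\log h\rceil+1$, and $d$ from Proposition 7.3(b). Then $q=n^{1-o(1)}$ and $d=n^{o(1)}$. Condition (1) again holds for large $n$, and (3) gives $kn^{2-o(1)}$. ∎

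### 7.5 Proof of Theorem 6.2

We use a shattering construction of the kind that underlies the VC dimension bound [13]. Let $r=\lfloor\log(n/\log n)\rfloor$, and fix a letter $a$.

Take $2^r$ states indexed by the bit strings $b_0\cdots b_{r-1}$. Such a state accepts if $b_0=1$. It moves to $b_1\cdots b_{r-1}0$ on $a$, and to $0^r$ on every other letter.

Add a tree of rejecting states indexed by a prefix-closed set $S$ of size $n-2^r$, with initial state $\varepsilon$. Each of the $(k-1)|S|+1$ transitions that leave the tree may go to any bit string. Consequently, every subset of

$$W=\{ea^j: e\in S\Sigma\setminus S,\ 0\le j<r\}$$

is the language of a DFA with $n$ states.

The adversary labels all words outside $W$ with 0 and assigns labels in $W$ as needed. A membership query fixes at most one new label. On an equivalence query $H$, let $z$ be the least unassigned word. If $H$ errs below $z$, the adversary returns its least error. Otherwise it sets $f(z)=1-H(z)$ and returns $z$.

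These answers obey Assumption 2.1, and each query fixes at most one label. The learner therefore needs at least $|W|=(1-o(1))(k-1)n\log n$ queries. ∎
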